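# Order Optimal One-Shot Learning from Three Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot distributed learning, each of $m$ machines holds $n$ samples of a convex loss on a $d$-dimensional domain and sends one message to a server. For losses that have only Lipschitz gradients, the known order optimal estimators transmit gradients on a hierarchy of grids. We ask what is achievable when a machine can only run a black-box solver on resamples of its data and report the resulting models. In this class of losses, averaging, bootstrap correction and the half-sample jackknife have the worst-case rate of a single machine. We show that three models per machine, trained on the two halves of its data and on the whole, nevertheless suffice for expected error $O\big(n^{-1/2}m^{-1/\max(d,2)}+n^{-1}\log n\big)$. The leading term has no logarithmic factor. With $3k$ models per machine, the error is $O\big(n^{-1/2}(mk)^{-1/d}+(mn)^{-1/2}+n^{-1}\log n\big)$. A lower bound for all resampling schemes matches the first two terms up to constants and the third up to the factor $\log n$.

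## 1 Introduction

When data are spread over many devices, a common way to learn from them is to train a model on each device and merge the models at a server. This takes one round of communication and leaves the local training software untouched. It is therefore useful to know how much of the information in the data survives in the trained models.

We study this in the setting of Sharifnassab, Salehkaleybar and Golestani [1]. Each of $m$ machines draws $n$ convex losses with Lipschitz gradients, and the server seeks the minimizer $\theta^*\in\mathbb R^d$ of the expected loss $F$. Their Multi-Resolution Estimator (MRE) has error $\tilde O(n^{-1/2}m^{-1/\max(d,2)})$. It works by having machines report gradients at random grid points, from which the server reconstructs $\nabla F$.

For $d\ge2$, this rate has another reading. The $m$ local minimizers are typically scattered over a ball of radius $n^{-1/2}$ around $\theta^*$, so the best of them is at distance about $n^{-1/2}m^{-1/d}$. Some machine thus already holds an order optimal model. *Can the server recognize that machine from trained models alone, with no loss values, no derivatives and no data of its own?* We answer this question as follows.

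a) If each machine reports the models trained on the two halves of its data and on the whole, the server can select a model with error $O\big(n^{-1/2}m^{-1/\max(d,2)}+n^{-1}\log n\big)$ (Theorem 1).

b) For every $m$, $n$ and every budget of at least three models per machine, we determine the minimax error of resampling schemes up to a factor $\log n$. Whenever that error is at least $n^{-1}\log n$, we determine it up to a constant (Corollary 1 and Theorem 2).

### 1.1 Background

Zhang, Duchi and Wainwright [2] showed that averaging local minimizers has error $O((mn)^{-1/2}+n^{-1})$ when the Hessians are Lipschitz. With one more derivative, their bootstrap correction reduces the second term to $n^{-3/2}$. The three models that we use are those of Quenouille's half-sample jackknife [3]. All these methods combine models linearly. Further analyses of averaging and its limits appear in [4, 5].

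Minsker and Strawn [6] merge local estimators by medians. Their bounds rest on a normal approximation of those estimators, which can fail when $F$ has no Hessian at $\theta^*$. Other approaches use more than the trained models: derivatives at a common point [7, 8], local Taylor expansions [9], or data held by the server [10].

When only the gradients are Lipschitz, the best bounds that we know of are those of [1] and its extension [11]. The latter shows that the minimax error with messages of $B\ge d\log(mn)$ bits is
$$\tilde\Theta\big(n^{-1/2}(mB)^{-1/d}+(mn)^{-1/2}\big).$$
The upper bounds in [1] and [11] carry factors $\log^{1+5/\max(d,2)}(mn)$ and $\log^4(mn)$, respectively. Both algorithms transmit gradients. The non-convex version [12] transmits function values.

Our estimator borrows an idea from program checking. Blum, Luby and Rubinfeld [13] showed that a function which passes a linearity test on random inputs is close to linear, and that its value at any one point can be corrected using its values at random points. Our Lemma 2 is a Gaussian $L^1$ statement of this kind, in the tradition of Hyers' stability theorem [14].

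### 1.2 Our contributions

We show that the three jackknife models satisfy an almost noiseless functional equation whose unknown is $\nabla F$. The server fits a solution by a convex program. The fit is accurate on average, but possibly not near $\theta^*$. A self-correction step turns this average accuracy into an accurate choice of model, losing only a constant factor.

For $m\le(\sqrt n/\log n)^{\max(d,2)}$, the resulting bound improves on that of MRE by removing its logarithmic factors. In the three-model version, the machines use no randomness, need not know $m$, and send $O(d\log n)$ bits. The covariance of the gradient noise may be singular.

For larger $m$ the error stops decreasing, whereas that of MRE continues to fall. We prove that a floor of order $1/n$ is unavoidable, even if every machine reports the minimizer of every subset of its data.

### 1.3 Outline

Section 2 defines the model. Section 3 gives the algorithm and the upper and lower bounds, and Section 4 discusses limitations and open questions. The proofs are in the appendices.

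## 2 Problem Definition

Let $P$ be an unknown distribution over functions on $[-1,1]^d$, let $F=\mathbb E_{f\sim P}f$, and let $\theta^*$ minimize $F$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** For some $\lambda,\rho>0$, the following hold.

- Each $f$ is convex and differentiable, with $|f|\le\sqrt d$, $|\nabla f|\le1$ and a $1$-Lipschitz gradient.
- $F(\theta')\ge F(\theta)+\nabla F(\theta)\cdot(\theta'-\theta)+\lambda|\theta'-\theta|^2$ for all $\theta,\theta'$.
- The ball of radius $\rho$ around $\theta^*$ lies in the cube.

These are the assumptions of [1], except that the requirement that $\theta^*$ be interior is made quantitative. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d,\lambda,\rho$, which the server knows.

Each machine holds $n\ge2$ independent samples $f_1,\dots,f_n$ from $P$ and accesses them only through a solver. Given a nonempty multiset $A$ of at most $n$ indices, the solver returns a *model*
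$$\theta_A\in\operatorname*{argmin}_{\theta\in[-1,1]^d}\ \sum_{l\in A}f_l(\theta).$$

In a *resampling scheme with budget $3k$*, each machine makes at most $3k$ calls to its solver. A call may depend on the machine's identity, on shared randomness, and on the answers to that machine's earlier calls. The server sees all calls and answers and outputs $\hat\theta$.

Our lower bounds allow exact answers. Our algorithm needs only the models, rounded to accuracy $1/n$.

## 3 Algorithms and Main Results

We first show that linear merging fails. We then describe the main estimator, and finally give a lower bound for all resampling schemes.

### 3.1 Linear combinations of local models

**Proposition 1.** *Let $\lambda\le1/(8\sqrt d)$ and $\rho\le1/2$. Suppose that the calls do not depend on the data, and that the server combines the answers $\theta_{ij}$ as*
$$\hat\theta=\frac1m\sum_{i\le m}\sum_{j\le3k}w_{ij}\theta_{ij},$$
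*where the weights are deterministic and $\sum_j|w_{ij}|\le W$ for some $W\ge1$. Then, for every $m$,*
$$\sup_P\mathbb E|\hat\theta-\theta^*|=\Omega\big(n^{-1/2}(kW)^{-1/d}\big).$$

The proof is in Appendix A. For averaging, bootstrap correction with a fixed subsampling ratio, and the half-sample jackknife, $k$ and $W$ are constants. Their worst-case rate under Assumption 1 is therefore that of one machine.

### 3.2 The main algorithm

Let $A$ and $B$ be multisets of equal size, and let $A+B$ be their union with multiplicities. Put $a=\theta_A$, $b=\theta_B$ and $c=\theta_{A+B}$. Up to an error of order $n^{-1}\log n$, the vector $-\nabla F(\theta_A)$ is the average of $\nabla f_l(\theta^*)$ over $A$. Hence
$$\nabla F(a)+\nabla F(b)\approx2\nabla F(c).\tag{1}$$
The sampling noise, of order $n^{-1/2}$, cancels in this relation.

The server looks for a solution of (1) in the convex class
$$\mathcal G=\big\{G:\mathbb R^d\to\mathbb R^d\ :\ \mathrm{id}-G\text{ is }(1-2\lambda)\text{-Lipschitz}\big\}.$$
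By the contraction mapping theorem, every $G\in\mathcal G$ is a bijection, and
$$2\lambda|x-y|\le|G(x)-G(y)|\le2|x-y|.\tag{2}$$
The Hessian of $F$ exists almost everywhere and has eigenvalues in $[2\lambda,1]$. So $\mathrm{id}-\nabla F$ is $(1-2\lambda)$-Lipschitz on the cube, and Kirszbraun's theorem extends $\nabla F$ to some $G_0\in\mathcal G$.

Define the target rate
$$R=R(m,n,k)=\frac1{\sqrt n\,(mk)^{1/d}}+\frac1{\sqrt{mn}}+\frac{\log n}n .$$
We may assume $m\le n^d$ and $k\le m^d$. Otherwise the server discards surplus machines and then surplus reports, which changes $R$ by at most a constant factor.

Let $h=\lfloor n/2\rfloor$, and let $K$ be a large constant. The *Midpoint Estimator* has three steps.

- **Report.** Each machine sends $k$ triples $(a,b,c)=(\theta_A,\theta_B,\theta_{A+B})$ with $|A|=|B|=h$. If $k=1$, then $A$ and $B$ are fixed disjoint halves. If $k>1$, all $2k$ multisets are drawn independently and uniformly with replacement.

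- **Fit.** Using the triples of the first $\lfloor m/2\rfloor$ machines, the server finds $\hat G\in\mathcal G$ that minimizes
$$\max_{(a,b,c)}\big|G(a)+G(b)-2G(c)\big|.$$
It adds a constant so that $\hat G(a)$ has average zero over these triples.

- **Select.** A triple from the remaining machines is *accepted* if
$$|\hat G(a)+\hat G(b)|\le KR.$$
The server picks an accepted triple uniformly at random and outputs its model $c$. If none is accepted, it outputs any reported model.

The fit is a second-order cone program in the values of $G$ at the reported points. These values are extended to $\mathbb R^d$ by a fixed Kirszbraun extension, such as the explicit one in [15], without reference to the remaining machines.

**Theorem 1.** *There are constants $K,C,m_0$ such that, for all $m\ge m_0$, $n\ge2$ and $k\ge1$, the Midpoint Estimator satisfies*
$$\Pr\big(|\hat\theta-\theta^*|\le CR\big)\ge0.9 .$$

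The proof is in Appendix B. It first shows that $\hat G$ agrees with a linear image of $\nabla F$, up to mean error $O(R)$ under the law of a local model. This says little about $\hat G$ in the small ball around $\theta^*$ where the best model lies, so we do not test $\hat G(c)$ directly. However, even when $c$ is unusually close to $\theta^*$, its companions $a$ and $b$ are individually typical. Thus $\hat G$ can be trusted at those two points.

**Corollary 1.** *For all $m,k\ge1$ and $n\ge2$, there is an estimator using the same messages with $\mathbb E|\hat\theta-\theta^*|=O(R)$. In particular, three models per machine give*
$$\mathbb E|\hat\theta-\theta^*|=O\Big(\frac1{\sqrt n\,m^{1/\max(d,2)}}+\frac{\log n}n\Big).$$

The proof, in Appendix C, combines runs of the Midpoint Estimator on groups of machines.

### 3.3 A lower bound for all resampling schemes

**Theorem 2.** *Let $\lambda\le1/(8\sqrt d)$ and $\rho\le1/2$. Every resampling scheme with budget $3k$ satisfies*
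$$\sup_P\mathbb E|\hat\theta-\theta^*|=\Omega\Big(\frac1{\sqrt n\,(mk)^{1/d}}+\frac1{\sqrt{mn}}+\frac1n\Big).$$

The proof is in Appendix D. Together with Corollary 1, this gives the cost of matching a centralized learner. For $m\le n/\log^2n$, the number of models per machine that is necessary and sufficient for error $O((mn)^{-1/2})$ is $\Theta\big(\max(1,m^{d/2-1})\big)$. In particular, three models suffice when $d\le2$.

## 4 Discussion

The worst-case failure of the half-sample jackknife under Assumption 1 comes from the way it merges its three models. The models themselves carry enough information for the optimal rate, down to error $n^{-1}\log n$.

The proof never uses the fact that $G_0$ is a gradient. It applies to any learner that satisfies the conclusion of Lemma 1 below, which says that the learner's output is close to an unknown, well-conditioned function of a nearly Gaussian sample mean.

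Our results concern fixed dimension. The constants that the proof provides, including the threshold $K$, grow at least exponentially with $d$, and we have not tested the estimator numerically.

Three questions remain open. First, the floor is $n^{-1}\log n$ in the upper bound and $n^{-1}$ in the lower bound. The logarithm comes only from Lemma 1. Second, we do not know whether the two models sent by the bootstrap method of [2] achieve the same bound as three. Third, if the solver accepts real weights, the proof of the $1/n$ floor no longer applies, although the other two terms of Theorem 2 remain valid. It would be interesting to know whether weighted models can match MRE for arbitrarily large $m$.

## References

[1] A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Order optimal one-shot distributed learning. NeurIPS, 2019.

[2] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

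[3] M. Quenouille. Approximate tests of correlation in time-series. J. Roy. Statist. Soc. B, 1949.

[4] J. Rosenblatt, B. Nadler. On the optimality of averaging in distributed statistical learning. arXiv:1407.2724.

[5] O. Shamir, N. Srebro, T. Zhang. Communication efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[6] S. Minsker, N. Strawn. Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.

[7] C. Huang, X. Huo. A distributed one-step estimator. arXiv:1511.01443.

[8] M. Jordan, J. Lee, Y. Yang. Communication-efficient distributed statistical inference. JASA, 2019.

[9] L. Montagnani, A. Coolen, M. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

[10] P. Tepavčević, D. Jakovetić, M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

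[11] S. Salehkaleybar, A. Sharifnassab, S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. JMLR, 2021.

[12] A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Order optimal bounds for one-shot federated learning over non-convex loss functions. arXiv:2108.08677.

[13] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.

[14] D. Hyers. On the stability of the linear functional equation. PNAS, 1941.

[15] D. Azagra, E. Le Gruyer, C. Mudarra. Kirszbraun's theorem via an explicit formula. Canad. Math. Bull., 2021.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[17] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.

[18] A. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probab. Theory Related Fields, 1987.

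[19] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. Ann. Statist., 2005.

[20] Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inform. Theory, 2020.

[21] R. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.

# Appendices

## A Proof of Proposition 1

We hide a small perturbation at a location that no single machine can determine to accuracy better than $n^{-1/2}$. The same uncertainty underlies the lower bound of [11].

Fix a smooth function $\beta$ supported in the unit ball, with $\|\nabla^2\beta\|\le1/2$ and $\nabla\beta(0)\ne0$. Let $\Pi=[-\frac1{8\sqrt n},\frac1{8\sqrt n}]^d$. For $p\in\Pi$, $0<r\le1/4$ and $\sigma\in\{0,1\}$, consider the random loss
$$f(\theta)=\frac{\phi(\theta)-z\cdot\theta}{2\sqrt d},\qquad \phi(\theta)=\frac{|\theta|^2}2+\sigma r^2\beta\Big(\frac{\theta-p}r\Big),$$
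where $z\in\{\pm1/4\}^d$ has independent coordinates and mean $p$.

The Hessian of $\phi$ lies between $I/2$ and $3I/2$. The map $\nabla\phi$ is a bijection that equals the identity outside the open ball $B(p,r)$, so it preserves that ball. Writing $\bar z_A$ for the average over $A$, we have
$$\theta_A=(\nabla\phi)^{-1}(\bar z_A),\qquad\theta^*=(\nabla\phi)^{-1}(p).$$
These points lie in $[-1/2,1/2]^d$, and Assumption 1 holds with $\lambda=1/(8\sqrt d)$ and $\rho=1/2$. The minimizers $\theta^*$ for $\sigma=0$ and $\sigma=1$ are at distance at least
$$c_0r,\qquad c_0=\tfrac23|\nabla\beta(0)|.\tag{3}$$

Consider any resampling scheme, possibly adaptive, run with $\sigma=0$. The answers at machine $i$ are functions of its vectors $z_1,\dots,z_n$ and of the scheme's randomness. These functions do not depend on $p$. Let $H_i(p)$ be the event that one of these answers lies in $B(p,r)$.

For every $p\in\Pi$, the likelihood ratio of one machine's data against $p=0$ satisfies
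$$\prod_{s\le d}\prod_{l\le n}(1+16p_sz_{ls})\le\Lambda:=\prod_{s\le d}\exp\Big(\frac2{\sqrt n}\Big|\sum_lz_{ls}\Big|\Big),\qquad \mathbb E_0\Lambda\le(2e^{1/8})^d.$$
For fixed data and randomness, the set of $p$ for which $H_i(p)$ holds has volume at most $Ckr^d$. Averaging over $\Pi$ therefore gives some $p$ with
$$\sum_{i\le m}\Pr\nolimits_p\big(H_i(p)\big)\le Cmk(r\sqrt n)^d.\tag{4}$$

Now take a linear scheme, and run it for $\sigma=0$ and $\sigma=1$ with the same vectors $z$ and the same calls. The answers at machine $i$ agree outside $H_i(p)$, and always differ by at most $2r$. By (4), the two outputs differ in mean by at most $CrWk(r\sqrt n)^d$.

If $r$ is a small constant times $n^{-1/2}(kW)^{-1/d}$, this is at most $c_0r/2$. By (3), one of the two expected errors is at least $c_0r/4$. ∎

## B Proof of Theorem 1

We may assume that $n$ exceeds a large constant $n_0\ge\max(100,m_0)$, since otherwise the diameter of the cube is $O(R)$. Put $T=G_0^{-1}$, so that $T(0)=\theta^*$.

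For $\alpha\in[0,1]$ and independent standard Gaussian vectors $\mu_i,\xi_{ij},\xi'_{ij}$ in $\mathbb R^d$, define
$$X_{ij}=\alpha\mu_i+\xi_{ij},\qquad Y_{ij}=\alpha\mu_i+\xi'_{ij},\qquad Z_{ij}=\tfrac12(X_{ij}+Y_{ij}).$$
Here $i$ indexes machines and $j$ indexes their triples. We write $(\mu,X,Y,Z)$ for a fresh copy, and set
$$\Delta u(x,y)=u(x)+u(y)-2u\Big(\frac{x+y}2\Big),\qquad \mathbb E|\Delta u|=\mathbb E|\Delta u(X,Y)|.$$

We use three lemmas, proved in Appendices E–G.

**Lemma 1.** *There are $\alpha\in[0,1]$, a matrix $M$ with $\|M\|\le h^{-1/2}$, and a coupling of the reports with the Gaussian vectors above, independent across machines, with the following property. With probability at least $1-1/n$, for all $i,j$,*
$$|a_{ij}-T(MX_{ij})|,\quad|b_{ij}-T(MY_{ij})|,\quad|c_{ij}-T(MZ_{ij})|\ \le\ \delta:=\frac{C\log n}n.\tag{5}$$

**Lemma 2.** *For every Lipschitz $u:\mathbb R^d\to\mathbb R$, there is an affine function $\ell$ such that $e=u-\ell$ satisfies*
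$$\mathbb E|e(X)|+\mathbb E|e(Z)|\le C\,\mathbb E|\Delta u|.$$
*The constant depends only on $d$.*

Let $\hat{\mathbb E}$ denote the average over the pairs $(X_{ij},Y_{ij})$ of the fitting machines, and put $\epsilon=(mk)^{-1/d}+m^{-1/2}$. We take $m_0$ large enough that $\epsilon\le1$.

**Lemma 3.** *There is a constant $K_0$ such that, for each $r\ge K_0\epsilon$, the following holds with probability at least $0.99$. Every $1$-Lipschitz $u:\mathbb R^d\to\mathbb R$ with $\hat{\mathbb E}|\Delta u|<r/2$ satisfies*
$$\mathbb E|\Delta u|\le r,\qquad|\hat{\mathbb E}u(X)-\mathbb Eu(X)|\le r.$$

**The fitted map is nearly odd.** Let $U=\hat G\circ T$ and $u(x)=U(Mx)$. By (2), $U$ is a bijection with
$$\lambda|x-y|\le|U(x)-U(y)|\le|x-y|/\lambda.\tag{6}$$
Thus $u$ is Lipschitz with constant $L_0=1/(\lambda\sqrt h)$.

Suppose that (5) holds for the fitting machines. The fitting objective is then at most $8\delta$ at $G_0$, and hence also at $\hat G$. Consequently,
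$$\hat{\mathbb E}|\Delta u|\le16\delta,\qquad|\hat{\mathbb E}u(X)|\le2\delta.$$
Apply Lemma 3 to the coordinates of $u/L_0$, with $r=K_0\epsilon+33\delta/L_0$. Since $L_0r\le CR$, on the event of that lemma we have
$$\mathbb E|\Delta u|\le CR,\qquad|\mathbb Eu(X)|\le CR.$$
Here and below, $\hat G$ is held fixed in expectations.

Lemma 2, applied to each coordinate, gives $u=\ell+e$ with $\ell$ affine and $\mathbb E|e(X)|\le CR$. Also $|\ell(0)|=|\mathbb E\ell(X)|\le CR$. Since $X$ is symmetric, the function $\omega(x)=|u(x)+u(-x)|$ satisfies
$$\mathbb E\,\omega(X)\le C_1R,\tag{7}$$
where $C_1$ does not depend on $K$.

Thus (7) holds with probability at least $0.98$. We now condition on fitting machines for which it holds. The other $m'\ge m/2$ machines are independent of them.

**Good and bad triples.** Let $t=KR$, with $K$ large enough that $\delta\le t/16$. For a triple from the selection machines, write
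$$D=|M(X+Y)|,\qquad S=|u(X)+u(Y)|.$$
Applying (6) to $MY$ and $-MX$ gives
$$\lambda D-\omega(X)\le S\le D/\lambda+\omega(X).\tag{8}$$
Call the triple *good* if $D\le\lambda t/4$ and $\omega(X)\le t/2$. Call it *bad* if $S\le2t$ and $\omega(X)>t$.

Under (5), the server's score $|\hat G(a)+\hat G(b)|$ differs from $S$ by at most $4\delta\le t/4$. By (8), every good triple is then accepted. An accepted triple that is not bad has $D\le3t/\lambda$, and therefore
$$|c-\theta^*|\le\delta+\frac D{4\lambda}\le\frac t{\lambda^2}.\tag{9}$$
It remains to show that good triples greatly outnumber bad ones.

**Counting.** Let $q(s)=\Pr(|M\xi|\le s)$ for a standard Gaussian vector $\xi$. A change of variables and the bound on $\|M\|$ give
$$q(Ls)\le L^dq(s)\quad(L\ge1),\qquad q(s)\ge C^{-1}\min(1,s\sqrt n)^d.\tag{10}$$
By Anderson's inequality, a centered Gaussian law gives a ball of given radius the most mass when the ball is centered at zero. Hence, conditionally on $(\mu,X)$, the vector $MY$ lies in any specified ball of radius $s$ with probability at most $q(s)$. These facts also hold for singular $M$.

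Given $X$, the event $S\le2t$ confines $MY$ to the ball of radius $2t/\lambda$ around $U^{-1}(-u(X))$. Markov's inequality and (7) give
$$\Pr(\text{bad})\le\frac{C_1}K\,q(2t/\lambda)\le\frac CK\,q(t).\tag{11}$$

Since $X+Y\sim N(0,(2+4\alpha^2)I)$, we have $\Pr(D\le\lambda t/4)\ge q(\lambda t/12)$. The conditional probability of this event given $(\mu,X)$ is at most $q(t)$. So, for large $K$,
$$p_g:=\Pr(\text{good})\ge\Big(\frac\lambda{12}\Big)^dq(t)-\frac{2C_1}Kq(t)\ge\frac12\Big(\frac\lambda{12}\Big)^dq(t).\tag{12}$$

Let $N_g$ be the number of good triples. The triples of machine $i$ are independent given $\mu_i$, and $\Pr(\text{good}\mid\mu_i)\le q(t)$. Therefore
$$\operatorname{Var}N_g\le m'kp_g+m'k^2q(t)p_g.$$
By (10), $mk\,q(t)\ge C^{-1}\min(mk,K^d)$. Chebyshev's inequality and (12) give
$$\Pr\big(N_g<m'kp_g/2\big)\le C(K^{-d}+m^{-1})\le0.01$$
for large $K$ and $m_0$.

When (5) holds and $N_g\ge m'kp_g/2$, the chance of selecting a bad triple is at most the number of bad triples divided by $m'kp_g/2$. By (11) and (12), this ratio has expectation at most $C/K\le0.01$.

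Adding the failure probabilities, including that of (5), shows that the output satisfies (9) with probability at least $0.9$. ∎

## C Proof of Corollary 1

We may again assume $n\ge n_0$, $m\le n^d$ and $k\le m^d$. By Lemma 1 and the boundedness of the cube, every reported model has mean squared error at most $C/n$. This settles the case $m<m_0$.

For $m\ge m_0$, we use the median device of [16] and intersect confidence sets as in [17]. For each $j\le J=\lfloor m/m_0\rfloor$, run the Midpoint Estimator on $j$ disjoint groups of $\lfloor m/j\rfloor$ machines. Note that
$$R(\lfloor m/j\rfloor,n,k)\le C\sqrt j\,R(m,n,k).$$
Among the $j$ outputs, let $\hat\theta_j$ be one that is the center of the smallest ball containing more than half of them. If more than half are within distance $s$ of $\theta^*$, then $|\hat\theta_j-\theta^*|\le3s$. By Theorem 1 and Hoeffding's inequality, the ball $B_j$ of radius $C\sqrt jR$ around $\hat\theta_j$ misses $\theta^*$ with probability at most $e^{-j/4}$.

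Take the least $j$ for which $B_j\cap\dots\cap B_J$ is nonempty, and output a point of this intersection. For every $j\le J$, the error is at most $2C\sqrt jR$ unless one of $B_j,\dots,B_J$ misses $\theta^*$. That has probability $O(e^{-j/4})$. Summing over $j$, the event $\theta^*\in B_J$ contributes $O(R)$ to the expected error.

The output always lies in $B_J$, whose center is a reported model. Its root mean squared error is therefore at most
$$C\sqrt JR+C\sqrt{mk/n}\le Cm^{1+d/2}R.$$
By Cauchy–Schwarz, the event $\theta^*\notin B_J$ contributes at most $Cm^{1+d/2}e^{-J/8}R=O(R)$. ∎

## D Proof of Theorem 2

We use the family of Appendix A and prove each term separately. Run the scheme for $\sigma=0$ and $\sigma=1$ with the same vectors $z$ and the same randomness. If no event $H_i(p)$ occurs, induction over the calls shows that the two transcripts coincide, and so do the outputs.

*First term.* Let $r$ be a small constant times $n^{-1/2}(mk)^{-1/d}$. By (4), there is a $p$ for which the outputs coincide with probability at least $1/2$. By (3), one of the two expected errors is at least $c_0r/4$.

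*Second term.* Take $\sigma=0$, and compare $p=0$ with $p=(1/(8\sqrt{mn}),0,\dots,0)$. The $\chi^2$ divergence between the laws of all the data is
$$\Big(1+\frac1{4mn}\Big)^{mn}-1\le e^{1/4}-1.$$
Their total variation distance is thus below $1/2$, while the minimizers are $1/(8\sqrt{mn})$ apart. This gives the bound $\Omega((mn)^{-1/2})$.

*Third term.* For every multiset $A$ of size at most $n$, the first coordinate of $\bar z_A$ is either zero or at least $1/(4n)$ in absolute value. Take $r=1/(8n)$ and $p=(r,0,\dots,0)$. Then $\bar z_A$ never lies in the open ball $B(p,r)$, so the transcripts always coincide. Now (3) gives the bound $\Omega(1/n)$, for every $m$ and $k$. ∎

## E Proof of Lemma 1

Put $\tau=\sqrt{\log n/n}$. We say that a bound holds *with high probability* if its failure probability can be made smaller than any fixed power of $1/n$ by enlarging its constant. Since $mk\le n^{d+d^2}$, it suffices to prove (5) with high probability for one triple. Rounding the models changes only the constant in $\delta$.

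**Linearization.** Let $g_l=\nabla f_l(\theta^*)$, and let $\bar g_A$ be its average over $A$. The vectors $g_l$ are centered and have norm at most one. Write
$$\frac1{|A|}\sum_{l\in A}\nabla f_l(\theta)=\nabla F(\theta)+\bar g_A+V_A(\theta).$$
Then $V_A$ is $2$-Lipschitz, and $V_A(\theta)$ is an average of centered vectors of norm at most $2|\theta-\theta^*|$.

Apply Hoeffding's inequality on a $1/n$-net of the cube. For a resample, apply it first to the data and then, conditionally, to the resample. With high probability,
$$|\bar g_A|\le C\tau,\qquad|V_A(\theta)|\le C\tau|\theta-\theta^*|+C/n\quad\text{for all }\theta.$$
The same bounds hold for $B$, and by averaging for $A+B$.

The optimality of $\theta_A$ and the strong convexity of $F$ give
$$2\lambda|\theta_A-\theta^*|\le|\bar g_A|+|V_A(\theta_A)|\le C\tau.$$
For large $n$, the point $\theta_A$ is therefore interior, and its empirical gradient vanishes. Thus $\nabla F(\theta_A)=-\bar g_A+O(\tau^2)$, and
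$$\theta_A=T(-\bar g_A)+O(\tau^2).\tag{13}$$
This also holds for $B$ and $A+B$, with $\bar g_{A+B}=(\bar g_A+\bar g_B)/2$.

**Gaussian coupling.** We use Zaitsev's inequality [18], in the form given by Strassen's coupling theorem:

> For every $s>0$, an average of $N$ i.i.d. vectors in $\mathbb R^d$ of norm at most one can be coupled with a Gaussian vector of the same mean and covariance so that their distance exceeds $s/N$ with probability at most $C_de^{-s/C_d}$.

No condition on the covariance is required. Let $\Sigma=\operatorname{Cov}(g_l)$ and $M=(\Sigma/h)^{1/2}$. For disjoint halves, apply the inequality to $-\bar g_A$ and $-\bar g_B$ with $s=C\log n$. Together with (13), this proves the lemma with $\alpha=0$.

For resamples, let $\bar g$ and $\hat\Sigma$ be the machine's empirical mean and covariance. First couple $-\bar g$ with $M\alpha\mu$ to accuracy $O(\tau^2)$, where $\alpha=\sqrt{h/n}$. Given the data and $\mu$, the $2k$ vectors $\bar g-\bar g_A$ are independent. Each can be coupled to accuracy $O(\tau^2)$ with a vector of law $N(0,\hat\Sigma/h)$.

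It remains to replace $\hat\Sigma$ by $\Sigma$. Put $E=\hat\Sigma-\Sigma$ and $H=(\Sigma+\tau^2I)^{1/2}$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_s^2$. The product of coordinates $p$ and $s$ of $g_l$ has variance at most $\sigma_s^2$. Bernstein's inequality and $|\bar g|\le C\tau$ therefore give, with high probability,
$$|E_{ps}|\le C(\sigma_s\tau+\tau^2),\qquad\text{and hence}\qquad\|EH^{-1}\|\le C\tau.$$
Let $W=\big(H^{-1}(\hat\Sigma+\tau^2I)H^{-1}\big)^{1/2}$. Then
$$(HW)(HW)^\top=\hat\Sigma+\tau^2I,\qquad HW-H=EH^{-1}(W+I)^{-1},$$
so $\|HW-H\|\le C\tau$.

Adding $\tau^2I$ to a covariance amounts to adding $\tau$ times an independent standard Gaussian vector. It follows that $N(0,\hat\Sigma)$ and $N(0,\Sigma)$ can be coupled to accuracy $O(\tau\sqrt{\log n})$ with high probability. After division by $\sqrt h$, this is $O(\tau^2)$.

Perform these couplings conditionally independently for the $2k$ resamples, writing the final vectors as $M\xi_j$ and $M\xi'_j$. The conditional law of the $\xi_j,\xi_j'$ is standard product Gaussian whatever the data and $\mu$, so they are independent of $\mu$. Equation (13) completes the proof. ∎

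## F Proof of Lemma 2

Put $\eta=\mathbb E|\Delta u|$. The density of $(X,Y)$ is bounded below on each bounded set, uniformly in $\alpha$. Hence, for every $L$,
$$\iint_{|x|,|y|\le L}|\Delta u(x,y)|\,dx\,dy\le C_L\eta.\tag{14}$$

**Bounded sets.** Fix a smooth probability density $\chi$ supported in the unit ball. In the sense of distributions,
$$\partial_{x_p}\partial_{y_s}\Delta u(x,y)=-\tfrac12(\partial_p\partial_su)\Big(\frac{x+y}2\Big).$$
Thus, for every smooth compactly supported $\varphi$,
$$\int u\,\partial_p\partial_s\varphi=-2\iint\Delta u(x,y)\,\partial_{x_p}\partial_{y_s}\Big[\varphi\Big(\frac{x+y}2\Big)\chi(x-y)\Big]dx\,dy.\tag{15}$$
Define the smooth function
$$v(x)=\int\Big[2u\Big(\frac{x+y}2\Big)-u(y)\Big]\chi(y)\,dy=2^{d+1}\int u(z)\chi(2z-x)\,dz-\int u\chi.$$
Since $u(x)-v(x)=\int\Delta u(x,y)\chi(y)\,dy$, inequality (14) gives $\int_{|x|\le L}|u-v|\le C_L\eta$. Applying (15) to $\varphi(z)=\chi(2z-x)$ and using (14) again gives $\|\nabla^2v(x)\|\le C_L\eta$ for $|x|\le L$.

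Let $\ell$ be the first-order Taylor polynomial of $v$ at zero, and let $e=u-\ell$. We obtain
$$\mathbb E\big[|e(X)|;\ |X|\le L\big]\le C_L\eta.\tag{16}$$

**Tails.** Since $\Delta e=\Delta u$, we have
$$\mathbb E|e(Z)|\le\mathbb E|e(X)|+\eta/2.\tag{17}$$
Let $\kappa=\alpha^2/(1+\alpha^2)\le1/2$, and consider the event
$$\mathcal E=\{|X|>L,\ |Y-\kappa X|\le1\}.$$
The vector $Y-\kappa X$ is independent of $X$, and it lies in the unit ball with probability bounded below. Therefore, with $C$ independent of $L$,
$$\mathbb E\big[|e(X)|;\ |X|>L\big]\le C\,\mathbb E\big[|e(X)|;\ \mathcal E\big]\le C\eta+C\,\mathbb E\big[|e(Y)|+2|e(Z)|;\ \mathcal E\big].$$

On $\mathcal E$, both $|X-\kappa Y|$ and $|X-Y|$ are at least $L/2-1$. Moreover, $X-\kappa Y$ is independent of $Y$, and $X-Y$ is independent of $Z$. The last expectation is thus at most
$$\gamma_L\big(\mathbb E|e(Y)|+2\mathbb E|e(Z)|\big),$$
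where $\gamma_L\to0$ as $L\to\infty$, uniformly in $\alpha$.

Combining this with (16) and (17) gives
$$\mathbb E|e(X)|\le C_L\eta+3C\gamma_L\,\mathbb E|e(X)|.$$
The expectation is finite because $e$ is Lipschitz. Choosing $L$ with $3C\gamma_L\le1/2$ and using (17) proves the lemma. ∎

## G Proof of Lemma 3

We localize as in [19], which avoids a logarithmic loss when $d=2$. Let $\mathcal U_r$ be the set of $1$-Lipschitz functions with $u(0)=0$ and $\mathbb E|\Delta u|\le r$. Define
$$\Gamma_r=\sup_{u\in\mathcal U_r}\Big\{\Big|(\hat{\mathbb E}-\mathbb E)|\Delta u|\Big|+\Big|(\hat{\mathbb E}-\mathbb E)u(X)\Big|\Big\}.$$
We will show that
$$\mathbb E\,\Gamma_r\le C\epsilon\,(r/\epsilon)^{1/8}\qquad(r\ge\epsilon).\tag{18}$$

This implies the lemma. For $r\ge K_0\epsilon$ with $K_0$ large, Markov's inequality gives $\Gamma_r\le r/2$ with probability at least $0.99$. Let $u$ satisfy the hypothesis of the lemma, and subtract $u(0)$. If $\mathbb E|\Delta u|>r$, scale $u$ down until $\mathbb E|\Delta u|=r$. Its empirical defect remains below $r/2$, which contradicts $\Gamma_r\le r/2$. Hence $u\in\mathcal U_r$, and both conclusions follow.

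To prove (18), write each $u\in\mathcal U_r$ as $\ell+e$ by Lemma 2. Since $\mathbb E|\Delta u|\le\mathbb E|X-Y|\le C$, we have $\mathbb E|\ell(X)|\le C$, so the coefficients of $\ell$ are bounded. Thus, for $W\in\{X,Y,Z\}$,
$$e\text{ is }C\text{-Lipschitz},\qquad\|e(W)\|_8\le C,\qquad\|e(W)\|_1\le Cr.\tag{19}$$
The affine part contributes at most $C|\hat{\mathbb E}X|$ to $\Gamma_r$, and this has mean $O(m^{-1/2})$. It remains to treat $|\Delta e|$ and $e(X)$.

**Dependence within machines.** This step follows the $\chi^2$ argument for smoothed empirical measures in [20]. Let $\pi$ be the law of $(X,Y)$. Let $\nu$ be the average, over the fitting machines, of the conditional law of $(X_{ij},Y_{ij})$ given $\mu_i$.

The density $d\nu/d\pi$ is an average of $\lfloor m/2\rfloor$ independent likelihood ratios with mean one. A Gaussian integral shows that each has expected squared $L^2(\pi)$ norm $(1+2\alpha^2)^d$. Hence
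$$\mathbb E\,\|d\nu/d\pi-1\|_{L^2(\pi)}\le Cm^{-1/2}.$$
By (19) and Cauchy–Schwarz, replacing $\pi$ by $\nu$ costs $O(m^{-1/2})$ in the expected supremum.

Given the $\mu_i$, the $N=k\lfloor m/2\rfloor$ pairs are independent, with average law $\nu$. Symmetrization and the contraction principle, applied conditionally, reduce (18) to bounding
$$\mathbb E\sup_e|\mathcal S(e)|,\qquad\mathcal S(e)=\frac1N\sum_{i,j}\varepsilon_{ij}\,e(W_{ij}),$$
for each $W\in\{X,Y,Z\}$. Here the $\varepsilon_{ij}$ are independent signs, and the supremum is over functions satisfying (19).

**A dyadic bound.** We use a dyadic decomposition in the manner of [21]. For an integer $s\ge0$, partition $\mathbb R^d$ into dyadic cubes $Q$ of side $2^{-s}$. Put $p_Q=\Pr(W\in Q)$ and $\zeta_Q=\mathcal S(1_Q)$. The signs give $\mathbb E\zeta_Q^2=p_Q/N$, and Gaussian decay gives
$$\sum_Qp_Q^{1/2}\le C2^{sd/2},\qquad\sum_Qp_Q^{1/3}\le C2^{2sd/3}.$$
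If $w$ is constant on these cubes, Cauchy–Schwarz and Hölder's inequality yield
$$|\mathcal S(w)|\le\Big(\sum_Qw_Q^2p_Q^{1/2}\Big)^{1/2}\Big(\sum_Q\frac{\zeta_Q^2}{p_Q^{1/2}}\Big)^{1/2}\le\|w(W)\|_8\Big(\sum_Qp_Q^{1/3}\Big)^{3/8}\Big(\sum_Q\frac{\zeta_Q^2}{p_Q^{1/2}}\Big)^{1/2}.$$
Consequently, over such functions,
$$\mathbb E\sup_{\|w(W)\|_8\le1}|\mathcal S(w)|\le C2^{sd/2}N^{-1/2}.\tag{20}$$

Let $e_s$ be the conditional expectation of $e$ on the level-$s$ cubes, under the law of $W$. By (19), we have $|e-e_s|\le C2^{-s}$, $\|e_s(W)\|_1\le Cr$ and $\|e_0(W)\|_8\le C$. Interpolating between $L^1$ and $L^\infty$ gives
$$\|(e_s-e_{s-1})(W)\|_8\le C2^{-7s/8}r^{1/8}.$$

Put $\bar d=\max(d,2)$ and $s_*=\lceil\log_2(1/\epsilon)\rceil$. Telescoping and (20) give
$$\mathbb E\sup_e|\mathcal S(e)|\le C\epsilon+\frac C{\sqrt N}\Big(1+r^{1/8}\sum_{s=1}^{s_*}2^{s(\bar d/2-7/8)}\Big).$$
The exponent $\bar d/2-7/8$ is positive, so the sum is $O(\epsilon^{7/8-\bar d/2})$. Also $N^{-1/2}\le C\epsilon^{\bar d/2}$. The right side is therefore at most $C\epsilon+C\epsilon^{7/8}r^{1/8}$, which proves (18). ∎
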